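# A short proof that the Lovász–Schrijver $M(K,K)$ relaxation of the clique polytope satisfies all web inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Giandomenico, Letchford, Rossi and Smriglio proved that applying the $M(K,K)$ operator to the clique relaxation of the stable set problem yields all web inequalities. Their proof combines four families of inequalities, three of which depend on the quotient and remainder of the web's two parameters. We show that one product of two linear inequalities is enough: when it is summed over the rotations of the web, the quadratic terms telescope and the web inequality remains. We also give short, self-contained proofs of their companion results on antiweb inequalities and sequential lifting.

**Keywords** Lovász–Schrijver operators · Stable set problem · Web inequalities

**Mathematics Subject Classification** 90C27

## 1 Introduction

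Consider a simple graph $G=(V,E)$. A *stable set* is a set of vertices containing no edge, and a *clique* is a set of vertices any two of which are adjacent. Linear programming bounds on the size of a stable set usually start from the observation that a stable set meets each clique at most once.

The $M(K,K)$ operator of Lovász and Schrijver [7] strengthens such a relaxation by multiplying its constraints in pairs and linearising the products. No semidefinite constraint is imposed. Giandomenico, Letchford, Rossi and Smriglio [4] applied the operator to the clique and non-negativity inequalities. Their main theorem [4, Theorem 2] says that the resulting relaxation satisfies all web inequalities. They also showed that it satisfies all antiweb inequalities, together with certain lifted inequalities.

Here we give a simpler proof of the main theorem. An edge of a web cuts the circle of vertices into a short arc and a long arc. We multiply the inequality of that edge by one inequality supported on the two arcs, and add up the rotations of this product. The argument needs no auxiliary lemmas and no case distinctions. For completeness, we prove the antiweb and lifting results as well. The results themselves are due to [4], and no proof below relies on a cited result.

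Section 2 recalls the inequalities and the earlier proofs. Section 3 defines the relaxation and proves the three theorems. The main proof is in Subsect. 3.3 and uses only Subsect. 3.1. Section 4 concludes.

## 2 Review of known results

### 2.1 Standard inequalities

Write $x(U)=\sum_{i\in U}x_i$ for $U\subseteq V$. The polytope $\mathrm{QSTAB}(G)$ is defined by $x\ge 0$ and the *clique inequalities* $x(C)\le 1$ of Padberg [8], where $C$ ranges over the maximal cliques.

Webs and antiwebs are due to Trotter [9]. Let $p$ and $q$ be integers with $q\ge1$ and $p\ge 2q$. The *$(p,q)$-web* has vertex set $\mathbb Z_p$, and $i$ is adjacent to $i+d$ for $q\le d\le p-q$. Thus the non-neighbours of $i$ are
$$i\pm1,\ \dots,\ i\pm(q-1).$$
The *$(p,q)$-antiweb* is the complementary graph. If $U\subseteq V$ induces a $(p,q)$-web, the *web inequality* is $x(U)\le q$. If $U$ induces a $(p,q)$-antiweb, the *antiweb inequality* is $x(U)\le\lfloor p/q\rfloor$.

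Our range of parameters contains the range $q>1$, $p>2q+1$ stated in [4]. Some authors, such as those of [2], interchange the words "web" and "antiweb".

### 2.2 Earlier proofs

For incidence vectors of stable sets, the web inequality is the circle lemma of Katona [6]. His proof matches up the non-neighbours of a vertex in adjacent pairs. Giandomenico and Letchford [3] showed that web inequalities hold for the semidefinite relaxation $N_+$. Katona's pairing gives a quick proof of that fact through [7, Lemma 1.5]. However, that lemma depends on positive semidefiniteness, which is not available here.

The only earlier proof we know for $M(K,K)$ is the one in [4]. It writes $p=\omega q+r$ and derives four families of inequalities, in four lemmas. Three of the families are then summed over different ranges, and the results are combined with twice the fourth. Giandomenico, Rossi and Smriglio [5] later used a variant of the operator to generate cutting planes; we have seen only the abstract of that paper.

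From [4] we keep the idea of summing over rotations. We also keep the products of an edge inequality with the variables of the short arc, which appear in [4, Lemma 1] and express Katona's pairing. Covering an arc by arithmetic progressions of step $q$ is a standard device; see, for example, the proof of [2, Theorem 24].

The difference lies in the choice of products. The proof in [4] fixes a maximum clique and examines its longest gap, which is how $\omega$ and $r$ enter. We fix an edge instead, and then everything fits into a single product.

## 3 The $M(K,K)$ relaxation of $\mathrm{QSTAB}(G)$

### 3.1 Definition and elementary results

For a clique $C$, possibly empty, put $s_C=1-x(C)$. For a polynomial $h$ of degree at most two, let $[h]$ be its *linearisation*: each $x_i^2$ is replaced by $x_i$, and each $x_ix_j$ with $i\ne j$ by a new variable $x_{ij}=x_{ji}$. The map $h\mapsto[h]$ is linear.

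The relaxation $M(K,K)$ is defined by the constraints $[fg]\ge0$, where each of $f$ and $g$ is either a variable $x_i$ or the slack $s_C$ of a maximal clique. Its projection onto the variables $x_i$ is denoted by $N(K,K)$.

We need two elementary facts, both noted in [4].

- Maximality can be dropped. If $C$ lies in the maximal clique $D$, then $s_C=s_D+x(D\setminus C)$, so the constraints involving $s_C$ are sums of defining constraints.
- If $\{i,j\}\in E$, then $x_{ij}=0$ on $M(K,K)$, because $[x_ix_j]=x_{ij}$ and $[x_is_{\{i,j\}}]=-x_{ij}$ are both non-negative.

From now on we delete the edge variables, so that **$[x_ix_j]=0$ for every edge $\{i,j\}$**. In particular, $[x_is_C]=0$ whenever $i\in C$.

In the terminology of [4], the constraints
$$[x_is_C]\ge0\qquad\text{and}\qquad[s_Cs_{C'}]\ge0$$
are the *clique-variable inequalities* (CVIs) and the *clique-product inequalities* (CPIs). We say that $\alpha^{\mathrm T}x\le\beta$ is *implied* by them if $\beta-\alpha^{\mathrm T}x$ is a non-negative linear combination of their left-hand sides. Every such inequality is satisfied by $N(K,K)$.

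### 3.2 Antiweb inequalities

The following proof uses the same disjunction as [4, Corollary 2]. Writing it as an identity removes the appeal to the projection theorem of Balas et al. [1].

**Theorem 1** *Every antiweb inequality is implied by the CVIs and CPIs, and is therefore satisfied by $N(K,K)$.*

*Proof* Let $U=\mathbb Z_p$ induce a $(p,q)$-antiweb and put $k=\lfloor p/q\rfloor$, so that $p\le(k+1)q-1$. Any $q$ consecutive vertices form a clique. Hence, if $R$ is an arc with at most $mq$ vertices, then $m-x(R)$ is a sum of $m$ clique slacks.

Take $C=\{1,\dots,q\}$. The arc $R=U\setminus C$ has $p-q\le kq$ vertices. The non-neighbours of $i$ in $U$ form an arc $R_i$ with $p-2q+1\le(k-1)q$ vertices. Multiplying $1=s_C+\sum_{i\in C}x_i$ by $k-x(U)$ and linearising gives
$$k-x(U)=\big[s_C\,(k-x(R))\big]+\sum_{i\in C}\big[x_i\,(k-1-x(R_i))\big].$$
The first term is a sum of left-hand sides of CPIs, and the others are sums of left-hand sides of CVIs. □

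### 3.3 Web inequalities

We now come to the main theorem.

**Theorem 2** *Every web inequality is implied by the CVIs and CPIs, and is therefore satisfied by $N(K,K)$.*

*Proof* Let $U=\mathbb Z_p$ induce a $(p,q)$-web. Removing the ends of the edge $\{i,i+q\}$ leaves the two arcs
$$A_i=\{i+1,\dots,i+q-1\},\qquad B_i=\{i+q+1,\dots,i+p-1\}.$$
Split the vertices $i+d$ of $B_i$ into $q$ classes according to $d \bmod q$. Two offsets $d$ in the same class differ by at least $q$ and by less than $p-q$, so each class is a clique. Thus $q-x(B_i)$ is a sum of $q$ clique slacks, and
$$\Big[(1-x_i-x_{i+q})\,\big(q+x(A_i)-x(B_i)\big)\Big]\ \ge\ 0 \tag{1}$$
is a sum of CVIs and CPIs.

Put $\delta_i=\sum_{d=1}^{q-1}(x_{i,i+d}-x_{i,i-d})$. The $q-1$ non-neighbours following $i$ lie in $A_i$, and the $q-1$ preceding it lie in $B_i$. For the vertex $i+q$, the two arcs exchange roles. Since products along edges vanish, (1) reads
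$$q-qx_i-qx_{i+q}+x(A_i)-x(B_i)+\delta_{i+q}-\delta_i\ \ge\ 0. \tag{2}$$

Sum (2) over $i\in\mathbb Z_p$. The $\delta$ terms cancel, and each variable $x_j$ with $j\in U$ receives the coefficient
$$-2q+(q-1)-(p-q-1)=-p.$$
The sum is therefore $p\,(q-x(U))\ge0$. □

For example, take $(p,q)=(8,3)$ and $i=0$. The long arc splits into the cliques $\{4,7\}$, $\{5\}$ and $\{6\}$, and (2) becomes
$$3-3x_0-3x_3+x_1+x_2-x_4-x_5-x_6-x_7+\delta_3-\delta_0\ge0 .$$
Its eight rotations add up to $24-8x(U)\ge0$.

### 3.4 Sequential lifting

The following operation comes from [3]. Let $S$ be a stable set of $G$. Form $\tilde G$ by adding a vertex $u$ adjacent to all vertices of $S$ and to all of their neighbours. *Lifting* $\alpha^{\mathrm T}x\le\beta$ *on* $S$ produces the inequality
$$\alpha^{\mathrm T}x+\Big(\sum_{i\in S}\alpha_i\Big)x_u\le\beta. \tag{3}$$

The next result is [4, Theorem 3]. The proof there modifies each CVI and CPI and then recomputes the coefficients. The modifications amount to one substitution of variables, and viewing them in this way makes the computation unnecessary.

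**Theorem 3** *If $\alpha^{\mathrm T}x\le\beta$ is implied by the CVIs and CPIs of $G$, and $S$ is stable in $G$, then (3) is implied by the CVIs and CPIs of $\tilde G$.*

*Proof* Let $\sigma$ be the substitution $x_i\mapsto x_i+x_u$ for $i\in S$, with the other variables fixed. It sends $\beta-\alpha^{\mathrm T}x$ to the slack of (3). By hypothesis, there is a polynomial identity
$$\beta-\alpha^{\mathrm T}x=\sum_t\lambda_t\,f_t\,s_{C_t}+h,\qquad\lambda_t\ge0, \tag{4}$$
in which each $f_t$ is a variable or a clique slack, and $[h]=0$. The last condition means that $h$ is a linear combination of the polynomials $x_i^2-x_i$ for $i\in V$ and $x_ix_j$ for $\{i,j\}\in E$.

Apply $\sigma$ to (4). A variable becomes a variable or a sum of two variables. A clique $C$ meets $S$ at most once, and if it does meet $S$, then $C\cup\{u\}$ is a clique of $\tilde G$. So $\sigma(s_C)$ is $s_C$ or $s_{C\cup\{u\}}$, a clique slack in either case.

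It remains to check that $[\sigma(h)]=0$ in $\tilde G$. Since $S$ is stable, the only generators that change are those below, where $i\in S$ and $j$ is a neighbour of $i$:
$$\sigma(x_i^2-x_i)=(x_i^2-x_i)+(x_u^2-x_u)+2x_ix_u,\qquad \sigma(x_ix_j)=x_ix_j+x_ux_j .$$
Both linearise to zero, because $u$ is adjacent to $i$ and to $j$. Linearising the image of (4) now expresses (3) as a non-negative combination of CVIs and CPIs. □

Theorem 3 can be applied repeatedly. Hence $N(K,K)$ satisfies every inequality obtained from a web or antiweb inequality by a sequence of such liftings.

## 4 Conclusions

Every web inequality is the average of the $p$ rotations of the single product (1). This proves the main theorem of [4] for all $p\ge2q\ge2$, using only CVIs and CPIs. The antiweb and lifting results of [4] follow from one identity and one substitution, respectively.
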